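# Regularized Canonical Correlation Analysis for Multilabel Classification: Limits of the Least-Squares Formulation and Uniform Approximation in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Canonical Correlation Analysis (CCA) with $k$ labels and a quadratic penalty reduces to $k$ least-squares problems. Their solutions span one projection that is optimal for every subset of the labels and every regularization of the label view. The same recipe is commonly applied with other penalties. In this paper, we show that the reduction fails for every $p$-norm penalty with $p\ne2$, even if polynomially many dimensions and an arbitrary constant loss are allowed. We construct multilabel data and label subsets whose regularized canonical correlations are at least $0.99$, while their average falls to $0.01$ under every projection of dimension at most $\exp(k^{c_p/\log\log k})$. For the 1-norm, the dimension needed is $2^{\Theta(k)}$. The proof is based on a pseudorandom generator for bounded $L_p$ Fourier multipliers. In addition, the generator gives the same lower bound for the uniformity function of the uniform approximation property of $L_p$. This function is therefore superpolynomial for every $p\neq2$.

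**Index Terms**—Canonical correlation analysis, least squares, multilabel learning, regularization, uniform approximation property, Fourier multipliers

## 1 INTRODUCTION

Canonical Correlation Analysis (CCA) [1] is a standard tool for supervised dimensionality reduction. It seeks combinations of the features that correlate well with combinations of the labels. The data are projected once, and later tasks are carried out in the reduced space.

Sun, Ji, and Ye [2] showed that, under a rank condition, multilabel CCA is a least-squares problem. They also showed that its projection agrees with that of orthonormalized partial least squares and does not depend on the regularization of the label view. These facts have a common source. The least-squares solution is linear in the target, so the solutions for $k$ labels span the solutions for all their combinations. The same is true under a quadratic penalty, which leads to the two-stage methods in [3], [4].

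A main motivation in [2] was to use other penalties, and the authors proposed a sparse CCA formulation consisting of $k$ lasso problems. With a nonquadratic penalty the solution is no longer linear in the target, so an exact reduction to $k$ dimensions is not to be expected. An approximate reduction would be nearly as useful. One could solve polynomially many regressions, with targets chosen from the data, and accept a constant loss. This seems especially plausible for a $p$-norm with $p$ close to $2$.

In this paper, we show that no such reduction exists for any $p\ne2$. Retaining a constant fraction of the regularized correlation on all label subsets can require $\exp(k^{c_p/\log\log k})$ dimensions, however the projection is computed. Projections of polynomial dimension lose a polynomial factor. We extend the result to a broad class of penalties and to regularization of the label view under the rank condition of [2].

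In addition, we relate the problem to a classical question about $L_p$. How large must the rank of an operator be if it has bounded norm and fixes a given $k$-dimensional subspace? To our knowledge, it was open for $1<p<\infty$, $p\ne2$, whether polynomial rank suffices. We show that it does not.

**Notations.** There are $n$ samples, $d$ features, and $k$ labels. The matrices $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{k\times n}$ hold the features and labels after centering. The symbol $\mathbb E$ without a subscript denotes a uniform average. When $p=\infty$, means of order $p$ are read as maxima. All normed spaces are real.

## 2 BACKGROUND AND RELATED WORK

This section defines the regularized problems and discusses earlier results.

### 2.1 Regularized Canonical Correlation Analysis

Let $\Omega$ be a norm on $\mathbb R^d$ and let $\lambda>0$. The regularized variance of a weight vector $w$ is

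$$N(w)^2=\|X^Tw\|_2^2+\lambda\,\Omega(w)^2. \tag{1}$$

Projecting the data by $x\mapsto W^Tx$ restricts the weight vector to the column space $E$ of $W$. The penalty is always evaluated on the resulting vector in $\mathbb R^d$. For a nonzero target $t\in\mathbb R^n$, define

$$\rho(E,t)=\max_{w\in E,\ N(w)\le1}\frac{t^TX^Tw}{\|t\|_2}. \tag{2}$$

For a set $I$ of labels, the regularized canonical correlation $\rho(E,I)$ is the maximum of $\rho(E,t)$ over the span of the rows of $Y$ indexed by $I$. For a positive semidefinite regularizer $\Gamma$ on the label view, we write

$$\rho(E,\Gamma)=\max\{v^TYX^Tw:\ w\in E,\ N(w)\le1,\ v^T(YY^T+\Gamma)v\le1\}. \tag{3}$$

### 2.2 Regularized Least Squares

Expanding the square and optimizing over the scale of $w$ gives

$$\min_{w\in E}\ \|X^Tw-t\|_2^2+\lambda\,\Omega(w)^2=\|t\|_2^2\,\bigl(1-\rho(E,t)^2\bigr). \tag{4}$$

If $\rho(E,t)>0$, each minimizer is a positive multiple of a maximizer in Eq. (2). We square the penalty to keep the problem scale invariant. For the 1-norm, the minimizers are lasso solutions for a reparametrized $\lambda$.

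### 2.3 Related Work

Sparse methods often alternate between a lasso step and an update of the targets [5], [6]. For the group lasso across outputs, an equivalence with penalized discriminant analysis holds through a data-dependent quadratic penalty [7]. Computational barriers for sparse CCA are known under the planted clique hypothesis [8]. Our bounds concern dimension and are unconditional.

Exact linear reductions are known to be tied to Euclidean geometry, as in the characterization of representer theorems [9]. Similarly, a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space [10]. These results do not exclude reductions of larger dimension.

The closest work concerns the uniform approximation property of Pełczyński and Rosenthal [11], who proved that $L_p$ has this property. The rank it requires is superpolynomial for $p=1$ [12]. For $1<p<\infty$, the lower bounds known to us are polynomial, and the question of a polynomial upper bound goes back to [12]; see also [13], [14].

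Our proof borrows several ideas. Telescoping averaged traces is due to Enflo [15]. Chains of local estimates on invariant multipliers were used by Lafforgue and de la Salle [16] for noncommutative $L_p$ spaces. Randomizing a matrix so that only its rank remains visible is a device of Ishai and Kushilevitz [17]. Repeated stretching with short fresh seeds is familiar from Nisan's generator [18].

## 3 RELATIONSHIP BETWEEN REGULARIZED CCA AND LEAST SQUARES

In this section we state the main results. All proofs are given in the supplementary part after the references.

### 3.1 Faithful Projections

Call a subspace $E$ *$\alpha$-faithful* if $\rho(E,t)\ge\alpha\,\rho(\mathbb R^d,t)$ for every nonzero $t$ in the row space of $Y$. Such a subspace retains the fraction $\alpha$ of $\rho(\mathbb R^d,I)$ and $\rho(\mathbb R^d,\Gamma)$ for all $I$ and $\Gamma$. The following upper bounds are standard.

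**Theorem 3.1:** If $\Omega^2$ is a quadratic form, then $k$ regularized least-squares solutions span a $1$-faithful subspace. For any norm $\Omega$ and $0<\varepsilon<1$, at most $(1+2/\varepsilon)^k$ such solutions span a $(1-\varepsilon)$-faithful subspace.

### 3.2 The $p$-Norm Penalty

Call a data set *$(\varepsilon,D)$-incompressible* for $\Omega$ if, with $\lambda=\varepsilon$, it has a finite family of label subsets $I_\chi$ such that

- $\rho(\mathbb R^d,I_\chi)\ge1-\varepsilon$ for every $\chi$;
- $\mathbb E_\chi\,\rho(E,I_\chi)\le\varepsilon$ for every subspace $E$ with $\dim E\le D$.

The subspace $E$ may depend on the entire data set. The following theorem is our main result.

**Theorem 3.2:** Let $1\le p\le\infty$ with $p\ne2$, let $k\ge3$, and let $0<\varepsilon\le1/2$. Put

$$c=\frac{(1-2/p)^2}{300},\qquad L=\ln\frac{\ln k}{\varepsilon},\qquad D=\exp\bigl(L\,k^{c/L}\bigr), \tag{5}$$

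and assume $L\le c\ln k$. Then there is a data set with $k$ binary labels that is $(\varepsilon,D)$-incompressible for $\Omega=\|\cdot\|_p$. Each of its samples carries exactly two labels.

For fixed $\varepsilon$ and large $k$, we obtain $D\ge\exp(k^{c/(2\ln\ln k)})$. For $\varepsilon=k^{-\gamma}$ with fixed $0<\gamma\le c/2$ and large $k$, we obtain

$$D\ge k^{\gamma\exp(c/(2\gamma))}.$$

The exponent tends to infinity as $\gamma\to0$. Thus every polynomial bound on the dimension forces a polynomial loss of correlation.

The variance term in Eq. (1) matters here. Without it, as in partial least squares, the maximizer for $p=4/3$ is proportional to the entrywise cube of $Xt$. These cubes span at most $\binom{k+2}{3}$ dimensions. Nonlinearity of the solution alone therefore does not explain Theorem 3.2.

### 3.3 The 1-Norm Penalty

For the penalty proposed in [2], a simpler argument matches the exponential order in Theorem 3.1.

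**Theorem 3.3:** Let $0<\varepsilon\le1/2$ and $\varepsilon^3k\ge3000$. There is a data set with $k$ binary labels that is $(\varepsilon,D_1)$-incompressible for $\Omega=\|\cdot\|_1$, where $D_1=\varepsilon^3\,2^{\varepsilon^3k/1000}/18$.

## 4 CONSTRUCTION OF THE DATA SETS

The weight vectors will encode functions on a large group $G$, and the labels will read these functions on a short list of points. The penalty will force averages over the list to be close to averages over $G$. Consequently, a projection that serves the labels must correlate with most characters of $G$, and this requires high dimension.

Let $G$ be a finite vector space over a field of characteristic two. Its characters $\chi$ take the values $\pm1$ and form an orthonormal basis of $\mathbb R^G$ for the inner product $\mathbb E[\varphi\varphi']$. An *$(s,\delta)$-sampler* consists of a list $\xi_1,\dots,\xi_s\in G$, with empirical distribution $\mu$, and a norm $\|\cdot\|_*$ on $\mathbb R^G$ such that

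$$\|1\|_*=1,\qquad\|\chi\varphi\|_*=\|\varphi\|_*,\qquad|\mathbb E_\mu\varphi-\mathbb E\varphi|\le\delta\|\varphi\|_* \tag{6}$$

for all $\varphi\in\mathbb R^G$ and all characters $\chi$.

### 4.1 A Basic Multiplier Estimate

Let $\mathbb F$ be a field whose order $Q$ is a power of two, and let $\psi$ be a nontrivial additive character of $\mathbb F$. A function $\varphi$ on $\mathbb F^m$ defines the Fourier multiplier $M_\varphi$, which multiplies the character $z\mapsto\psi(z\cdot\zeta)$ by $\varphi(\zeta)$. Norms on $\mathbb F^m$ use counting measure. Put

$$\theta=|1-2/p|,\qquad r=\lceil2/\theta\rceil,\qquad Z=\{(a,b)\in\mathbb F^r\times\mathbb F^r:\ a\cdot b=0\}.$$

The next lemma shows that a jump across the quadric $Z$ is expensive when $p\ne2$.

**Lemma 4.1:** There is a function $h$ on $\mathbb F^{2r}$ with $\|h\|_p=1$ such that, for all real $\alpha$ and $\gamma$,

$$\|M_{\alpha+\gamma1_Z}\,h\|_p\ge|\gamma|\,Q/2.$$

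### 4.2 A Generator for Bounded Multipliers

We stretch a random vector by cutting it into blocks of length $r$ and mapping every block into the same random hyperplane of $\mathbb F^{r+1}$. Each step multiplies the length by a constant factor and uses only one new hyperplane. Lemma 4.1 implies that a bounded multiplier can hardly distinguish the result from a uniform vector. Repeating the step gives the following lemma.

**Lemma 4.2:** Under the assumptions of Theorem 3.2, there is an $(s,\delta)$-sampler on a space $G=\mathbb F^\nu$ with

$$4s\le k,\qquad\delta\le\varepsilon^{3/2}/9,\qquad\varepsilon^3|G|/9\ge D.$$

The space $(\mathbb R^G,\|\cdot\|_*)$ embeds isometrically in some $\ell_p^d$, and $\|\varphi\|_*\le\|M_\varphi\|_{p\to p}$ for all $\varphi$.

### 4.3 From Samplers to Multilabel Data

Fix $0<\varepsilon\le1/2$ and any $(s,\delta)$-sampler with $\delta\le\varepsilon^{3/2}/9$. Suppose a linear map $J:\mathbb R^G\to\mathbb R^d$ satisfies

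$$\tfrac12\|\varphi\|_*\le\Omega(J\varphi)\le\|\varphi\|_*. \tag{7}$$

Let $w\mapsto\varphi_w$ be a linear left inverse of $J$, and choose $\beta$ with $\Omega\le\beta\|\cdot\|_2$. Define

$$q(w)=\mathbb E_\mu\varphi_w^2+\varepsilon\,\mathbb E\varphi_w^2+\varepsilon\beta^2\|w-J\varphi_w\|_2^2,\qquad f_\chi(w)=\mathbb E_\mu[\chi\varphi_w]. \tag{8}$$

The form $q$ is positive definite. Set $N^2=q+\varepsilon\Omega^2$, and let $\sigma_\chi(E)$ be the maximum of $f_\chi(w)$ over $w\in E$ with $N(w)\le1$.

**Lemma 4.3:** We have $\sigma_\chi(\mathbb R^d)\ge1-\varepsilon$ for every $\chi$. If $\dim E\le\varepsilon^3|G|/9$, then $\mathbb E_\chi\,\sigma_\chi(E)\le2\varepsilon/3$.

**Lemma 4.4:** There is a data set with $4s$ binary labels, two per sample, such that $\|X^Tw\|_2^2=q(w)$. With $\lambda=\varepsilon$, it has label subsets $I_\chi$ satisfying

$$\sigma_\chi(E)\le\rho(E,I_\chi)\le\sigma_\chi(E)+\varepsilon/3$$

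for every $\chi$ and every subspace $E$.

Theorem 3.2 follows from Lemmas 4.2–4.4 by adding $k-4s$ unused labels.

## 5 EXTENSIONS OF THE LOWER BOUND

### 5.1 Other Penalties on $X$

Let $\Omega$ be a norm on the finitely supported sequences. Say that it *contains* $\ell_p$ if every $\ell_p^m$ embeds in it with distortion at most two. For example, sums of group norms and the trace norm contain $\ell_1$.

**Theorem 5.1:** If $\Omega$ contains $\ell_p$ for some $p\ne2$, then Theorem 3.2 holds for $\Omega$. If it contains $\ell_1$, then Theorem 3.3 holds as well.

Let $p_\Omega$ be the supremum of the Rademacher types of $\Omega$, and let $q_\Omega$ be the infimum of its cotypes. The Maurey–Pisier theorem [19] states that $\ell_{p_\Omega}^m$ and $\ell_{q_\Omega}^m$ embed almost isometrically for every $m$. Hence projections of polynomial dimension and constant loss can exist for all data sets only if $p_\Omega=q_\Omega=2$.

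### 5.2 Regularization on $Y$

The next theorem holds under the conditions $\operatorname{rank}(X)=n-1$ and $\operatorname{rank}(Y)=k$ of [2]. It shows that the independence from label regularization proved there has no approximate counterpart for $p\ne2$ when general quadratic regularizers are allowed.

**Theorem 5.2:** Under the assumptions of Theorem 3.2, let $\Omega=\|\cdot\|_p$ and $\lambda=\varepsilon$. There is $n>k$ with the following property. For every centered $Y\in\mathbb R^{k\times n}$ of rank $k$, there are a centered $X$ of rank $n-1$ and finitely many $\Gamma_\chi\succeq0$ such that $\rho(\mathbb R^d,\Gamma_\chi)\ge1-\varepsilon$ for all $\chi$, while $\mathbb E_\chi\,\rho(E,\Gamma_\chi)\le\varepsilon$ whenever $\dim E\le D$.

## 6 ANALYSIS OF UNIFORM APPROXIMATION IN $L_p$

For $K>1$, the *uniformity function* $u_p(k,K)$ is the least $m$ with the following property. Every subspace of $L_p[0,1]$ of dimension at most $k$ is fixed pointwise by an operator of norm at most $K$ and rank at most $m$. Orthogonal projections give $u_2(k,K)=k$. This function controls dimensionality reduction for regularized CCA.

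**Theorem 6.1:** Let $1\le p<\infty$ and $\Omega=\|\cdot\|_p$. Every data set with $k$ labels has a $1/(6K)$-faithful subspace of dimension at most $4k\,u_p(k,K)$.

Together with Theorem 3.2, this already rules out a polynomial bound on $u_p$. Applying the generator directly gives a cleaner estimate.

**Theorem 6.2:** Let $1\le p\le\infty$ with $p\ne2$, let $c=(1-2/p)^2/300$, and let $L=\ln(2K\ln k)$. If $k\ge3$ and $L\le c\ln k$, then

$$u_p(k,K)\ge\exp\bigl(L\,k^{c/L}\bigr).$$

In particular, for fixed $K$ and all large $k$,

$$u_p(k,K)\ge\exp\bigl(k^{c/(2\ln\ln k)}\bigr).$$

## 7 CONCLUSIONS

Among $p$-norm penalties, the 2-norm is the only one for which a projection of polynomial dimension always preserves multilabel CCA up to a constant factor. Likewise, $L_2$ is the only $L_p$ space with a polynomial uniformity function.

For the 1-norm, we determine the exponential order of the dimension. For $1<p<\infty$ with $p\ne2$, we do not close the gap between $\exp(k^{c_p/\log\log k})$ and $2^{O(k)}$. The bounds are worst-case statements about one projection that serves many label problems, and the examples have very many features. They do not conflict with the good performance of the 1-norm formulation on the benchmarks in [2].

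## SUPPLEMENTARY FILE: PROOFS

### Proof of Theorem 3.1

If $\Omega(w)^2=w^T\Lambda w$, the unrestricted minimizer in Eq. (4) is $(XX^T+\lambda\Lambda)^{-1}Xt$. It is linear in $t$, which proves the first claim.

For the second claim, consider the seminorm $|t|=\max_{N(w)\le1}t^TX^Tw$ on the row space of $Y$. Modulo its kernel, its unit sphere has an $\varepsilon$-net $\{t_j\}$ of size at most $(1+2/\varepsilon)^k$. Scale a least-squares solution $w_j$ for $t_j$ so that $N(w_j)=1$. Then $t_j^TX^Tw_j=1$, and $|t-t_j|\le\varepsilon$ implies $t^TX^Tw_j\ge1-\varepsilon$. ∎

### Proof of Lemma 4.1

The operator $M_{1_Z}$ is convolution with

$$\kappa(z_1,z_2)=\mathbb E_{a,b}\,1_Z(a,b)\,\psi(z_1\cdot a+z_2\cdot b).$$

Substitute $1_Z(a,b)=Q^{-1}\sum_{y\in\mathbb F}\psi(y\,a\cdot b)$. For $z=(z_1,z_2)\ne0$, the term $y=0$ vanishes. For $y\ne0$, averaging over $a$ forces $b=z_1/y$. Thus

$$\kappa(z)=Q^{-r-1}\sum_{y\ne0}\psi(z_1\cdot z_2/y)\qquad(z\ne0).$$

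The sum equals $Q-1$ or $-1$, so $|\kappa(z)|\ge Q^{-r-1}$ for every $z\ne0$.

If $p<2$, let $h$ be the indicator of $0$. Then $M_{\alpha+\gamma1_Z}h$ equals $\gamma\kappa$ away from $0$.

If $p>2$, let $h(0)=0$ and $h(z)=(Q^{2r}-1)^{-1/p}\operatorname{sgn}\kappa(z)$ for $z\ne0$. Then the value of $M_{\alpha+\gamma1_Z}h$ at $0$ is $\gamma\sum_{z\ne0}\kappa(z)h(z)$.

Since $\max(1/p,1-1/p)=(1+\theta)/2$, both cases give

$$\|M_{\alpha+\gamma1_Z}h\|_p\ge|\gamma|\,Q^{-r-1}(Q^{2r}-1)^{(1+\theta)/2}\ge\tfrac12|\gamma|\,Q^{r\theta-1}.$$

The claim follows from $r\theta\ge2$. ∎

### Proof of Lemma 4.2

We first construct a sampler for an arbitrary field order $Q$ and number of steps $T$.

*The list.* Define

$$\nu_0=r,\qquad m_i=\lfloor\nu_i/r\rfloor,\qquad\nu_{i+1}=\nu_i+m_i,\qquad G=\mathbb F^{\nu_T}.$$

Since $m_i\ge\max(1,\nu_i/(2r))$, we have

$$\nu_T\ge r+T,\qquad\nu_T\ge r\,e^{T/(3r)}. \tag{9}$$

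For each linear hyperplane $H\subset\mathbb F^{r+1}$, fix a linear isomorphism $\mathbb F^r\to H$. Let $S_{i,H}:\mathbb F^{\nu_i}\to\mathbb F^{\nu_{i+1}}$ apply it to each of the first $m_i$ blocks of length $r$ and copy the remaining coordinates. Let $\mu_i$ be the law of

$$S_{T-1,H_{T-1}}\cdots S_{i,H_i}\,u,$$

where $u\in\mathbb F^{\nu_i}$ and the hyperplanes are independent and uniform. Then $\mu_T$ is uniform on $G$. The distribution $\mu=\mu_0$ is the empirical distribution of a list of length

$$s\le Q^{r+(r+1)T}. \tag{10}$$

*Comparison of consecutive distributions.* For $a,b\in\mathbb F^r$, let

$$C(a,b)=\begin{bmatrix}I_r&a\\ b^T&0\end{bmatrix}.$$

This matrix has rank $r$ on $Z$ and rank $r+1$ off $Z$. Fix $i<T$, and choose the following independently and uniformly: $U\in\mathbb F^{m_i\times(r+1)}$, an invertible $V\in\mathbb F^{(r+1)\times(r+1)}$, a vector $u'\in\mathbb F^{\nu_i-rm_i}$, and hyperplanes $H_{i+1},\dots,H_{T-1}$. Define

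$$A(a,b)=S_{T-1,H_{T-1}}\cdots S_{i+1,H_{i+1}}\bigl(U\,C(a,b)\,V,\ u'\bigr),$$

where the rows of $UC(a,b)V$ are concatenated. Every realization of $A$ is an affine map from $\mathbb F^{2r}$ to $G$.

If $(a,b)\notin Z$, the matrix $UC(a,b)V$ is uniform, so $A(a,b)$ has law $\mu_{i+1}$. If $(a,b)\in Z$, the row space of $C(a,b)V$ is a uniform hyperplane. Given $V$, the rows of $UC(a,b)V$ are independent and uniform in that hyperplane, so $A(a,b)$ has law $\mu_i$. Therefore

$$\mathbb E_A[\varphi\circ A]=\mathbb E_{\mu_{i+1}}\varphi+\bigl(\mathbb E_{\mu_i}\varphi-\mathbb E_{\mu_{i+1}}\varphi\bigr)1_Z. \tag{11}$$

*The norm.* With $h$ from Lemma 4.1 and the random map $A$ of step $i$, define

$$\|\varphi\|_{(i)}=\bigl(\mathbb E_A\|M_{\varphi\circ A}h\|_p^p\bigr)^{1/p}\quad(i<T),\qquad\|\varphi\|_{(T)}=(\mathbb E|\varphi|^p)^{1/p}.$$

Let $\|\varphi\|_*$ be the mean of order $p$ of these $T+1$ seminorms. The last one makes it a norm. It is the $p$-norm of finitely many linear functions of $\varphi$, so it embeds isometrically in some $\ell_p^d$. Clearly $\|1\|_*=1$.

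For a character $\chi$ of $G$, the function $\chi\circ A$ is a character of $\mathbb F^{2r}$ up to sign. Hence $M_{(\chi\varphi)\circ A}h$ is a translate of $M_{\varphi\circ A}h$ up to sign, and $\|\chi\varphi\|_*=\|\varphi\|_*$.

By Eq. (11), Lemma 4.1, and convexity,

$$\frac Q2\,\bigl|\mathbb E_{\mu_i}\varphi-\mathbb E_{\mu_{i+1}}\varphi\bigr|\le\bigl\|\mathbb E_A\,M_{\varphi\circ A}h\bigr\|_p\le\|\varphi\|_{(i)}.$$

Summing over $i<T$ proves Eq. (6) with $\delta=2(T+1)/Q$.

*Comparison with the multiplier norm.* We use the finite form of de Leeuw's argument [20]. Write $A(\zeta)=A_0\zeta+a_0$ with $A_0$ linear. For $z\in\mathbb F^{2r}$, define a function on $G$ by

$$F_z(g)=\psi(g\cdot a_0)\,h(z+A_0^Tg).$$

Expanding $h$ in characters shows that

$$(M_\varphi F_z)(g)=\psi(g\cdot a_0)\,(M_{\varphi\circ A}h)(z+A_0^Tg).$$

Taking $p$-norms over $g$ and then over $z$ gives $\|M_{\varphi\circ A}h\|_p\le\|M_\varphi\|_{p\to p}$. Moreover, every value of $\varphi$ is an eigenvalue of $M_\varphi$. Thus $\|\varphi\|_*\le\|M_\varphi\|_{p\to p}$.

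*Choice of parameters.* The assumptions give $L\ge\ln(2\ln3)$ and $\ln k\ge300L$, so $L>6$. Choose a power of two with $18e^{2L}\le Q<36e^{2L}$. Then $2L\le\ln Q\le4L$. Also $2\le r\le3/\theta$ and $r+1\le4/\theta$. It follows that

$$x:=\frac{\ln k}{(r+1)\ln Q}\ge\frac{\theta\ln k}{16L}\ge18.$$

Take $T=\lfloor x\rfloor-1\ge x/2$. Eq. (10) gives $4s\le Q^{(r+1)(T+1)}\le k$. Since $T+1\le\ln k$, we have $\delta\le\varepsilon^2/9\le\varepsilon^{3/2}/9$. By Eq. (9), $\nu_T\ge4$ and

$$\nu_T\ge e^{x/(6r)}\ge k^{\theta^2/(288L)}\ge k^{c/L}.$$

Finally, $\varepsilon^3/9\ge Q^{-2}$, so

$$\varepsilon^3|G|/9\ge Q^{\nu_T-2}\ge Q^{\nu_T/2}\ge e^{L\nu_T}\ge D.\qquad∎$$

### Proof of Lemma 4.3

For $w=J\chi$, we have $f_\chi(w)=1$, $q(w)=1+\varepsilon$, and $\Omega(w)\le1$. Hence $\sigma_\chi(\mathbb R^d)\ge(1+2\varepsilon)^{-1/2}\ge1-\varepsilon$.

Now let $w\in E$ with $N(w)\le1$. Then $\mathbb E\varphi_w^2\le1/\varepsilon$. By Eqs. (7) and (8),

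$$\|\varphi_w\|_*\le2\bigl(\Omega(w)+\beta\|w-J\varphi_w\|_2\bigr)\le2\sqrt{2/\varepsilon}\le3/\sqrt\varepsilon.$$

Let $P$ be the orthogonal projection of $\mathbb R^G$ onto $\{\varphi_w:w\in E\}$. Applying Eq. (6) to $\chi\varphi_w$ gives

$$f_\chi(w)\le\mathbb E[\chi\varphi_w]+\delta\|\varphi_w\|_*\le\varepsilon^{-1/2}\Bigl(\sqrt{\mathbb E(P\chi)^2}+3\delta\Bigr).$$

The characters form an orthonormal basis, so $\sum_\chi\mathbb E(P\chi)^2=\operatorname{rank}P\le\dim E$. Therefore

$$\mathbb E_\chi\,\sigma_\chi(E)\le\varepsilon^{-1/2}\Bigl(\sqrt{\dim E/|G|}+3\delta\Bigr)\le2\varepsilon/3.\qquad∎$$

### Proof of Lemma 4.4

Index the labels by $(j,a,\tau)$ with $1\le j\le s$, $a\in\{1,2\}$, and $\tau=\pm1$. Fix an integer $B\ge9/\varepsilon^2$. We use three kinds of samples.

1. For each $j$ and $\tau$, take the sample $x$ defined by $x^Tw=\tau\varphi_w(\xi_j)/\sqrt{2s}$. Give it the labels $(j,1,\tau)$ and $(j,2,\tau)$.
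2. Write the positive semidefinite form $q(w)-\mathbb E_\mu\varphi_w^2$ as $2\sum_l(x_l^Tw)^2$, and take the samples $\pm x_l$. Give each of them the two labels $(1,1,\pm1)$.
3. For each $(j,a)$, take $B$ samples with $x=0$. Give each of them the two labels $(j,a,\pm1)$.

The features are centered, and $\|X^Tw\|_2^2=q(w)$. Let

$$I_\chi=\{(j,a,\chi(\xi_j)):\ 1\le j\le s,\ a\in\{1,2\}\}.$$

Let $t$ be the centered combination of these labels with coefficients $v_{ja}$. Centering does not change its inner product with $X^Tw$, and samples of the second kind cancel in pairs. Hence

$$t^TX^Tw=\frac1{\sqrt{2s}}\sum_j(v_{j1}+v_{j2})\,\chi(\xi_j)\,\varphi_w(\xi_j). \tag{12}$$

If all $v_{ja}=1$, the uncentered combination takes the values $0$ and $2$ on each pair of the first kind, and the value $1$ elsewhere. Then $\|t\|_2=\sqrt{2s}$ and $t^TX^Tw=\sqrt{2s}\,f_\chi(w)$. This proves the lower bound.

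For general coefficients, write $v_{ja}=\bar v+v'_{ja}$ with $\sum v'_{ja}=0$, and suppose $\|t\|_2=1$. Samples of the third kind give $B\|v'\|_2^2\le1$. On the $j$th pair of the first kind, the two values of $t$ differ by $|v_{j1}+v_{j2}|$. Hence

$$1\ge\tfrac12\sum_j(v_{j1}+v_{j2})^2\ge2s\,\bar v^2.$$

By Eq. (12) and the Cauchy–Schwarz inequality,

$$t^TX^Tw\le|f_\chi(w)|+\|v'\|_2\bigl(\mathbb E_\mu\varphi_w^2\bigr)^{1/2}\le|f_\chi(w)|+\frac\varepsilon3N(w).\qquad∎$$

### Proof of Theorem 3.3

We use a small-bias list [21]. Let $s=\lfloor k/4\rfloor$, $\delta=\varepsilon^{3/2}/9$, $m=\lfloor\delta^2s/2\rfloor$, and $G=\mathbb F_2^m$. Then $\delta^2s/2\ge\varepsilon^3k/1000\ge3$.

Draw $s$ independent uniform points of $G$. By Hoeffding's inequality, the probability that $|\mathbb E_\mu\chi|>\delta$ for some nontrivial character is at most $2^{m+1}e^{-m}<1$. Fix a list for which this does not happen.

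The norm $\|\varphi\|_*=\sum_\chi|\mathbb E[\chi\varphi]|$ satisfies Eq. (6) and is isometric to the norm of $\ell_1^{|G|}$. Since $\varepsilon^3|G|/9\ge D_1$, the claim follows from Lemmas 4.3 and 4.4 by adding unused labels. ∎

### Proof of Theorem 5.1

The sampler norms in Lemma 4.2 and in the preceding proof embed isometrically in finite-dimensional $\ell_p$ and $\ell_1$ spaces, respectively. Composing with an embedding of distortion at most two and rescaling gives Eq. (7). Lemmas 4.3 and 4.4 then apply. ∎

### Proof of Theorem 5.2

Use the sampler of Lemma 4.2 and Eq. (8), adding zero coordinates to $J$ so that $d\ge k$. Let $n=d+1$.

Let $g_\chi$ represent $f_\chi$ in the inner product associated with $q$, and put $a_\chi=q(g_\chi)^{1/2}$. The Cauchy–Schwarz inequality gives $a_\chi\le1$. Testing on $J\chi$ gives $a_\chi\ge(1+\varepsilon)^{-1/2}\ge4/5$.

The vectors $g_\chi$ span at most $s\le k$ dimensions. We may therefore choose an isometry $X^T$ from $(\mathbb R^d,q)$ onto the centered vectors in $\mathbb R^n$ that maps their span into the row space of $Y$. Then $\operatorname{rank}(X)=n-1$. The unit vector $t_\chi=X^Tg_\chi/a_\chi$ satisfies $t_\chi^TX^Tw=f_\chi(w)/a_\chi$. Set

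$$\Gamma_\chi=36\,\varepsilon^{-2}\,Y(I_n-t_\chi t_\chi^T)Y^T.$$

Choosing $Y^Tv=t_\chi$ in Eq. (3) gives $\rho(\mathbb R^d,\Gamma_\chi)\ge\sigma_\chi(\mathbb R^d)\ge1-\varepsilon$.

For any feasible $v$, write $Y^Tv=\alpha t_\chi+t'$ with $t'\perp t_\chi$. The constraint in Eq. (3) gives $|\alpha|\le1$ and $\|t'\|_2\le\varepsilon/6$. Thus

$$\rho(E,\Gamma_\chi)\le\tfrac54\,\sigma_\chi(E)+\varepsilon/6.$$

Averaging over $\chi$ and applying Lemma 4.3 completes the proof. ∎

### Proof of Theorem 6.1

Define $N'(w)=(\|X^Tw\|_2^p+\lambda^{p/2}\|w\|_p^p)^{1/p}$. The distortion between $N$ and $N'$ is at most $\sqrt2$. Since Euclidean spaces embed isometrically in $L_p$ through Gaussian variables, so does $(\mathbb R^d,N')$.

Give the range of $YX^T$ the quotient norm induced by $N'$. We may assume this range is nonzero. Take a $1/2$-net $\{z_j\}$ of its unit sphere with at most $5^k$ points. Choose $w_j$ with $YX^Tw_j=z_j$ and $N'(w_j)=1$.

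For a set $S$ of indices, the coordinates of $(z_j)_{j\in S}$ span a subspace of $\ell_p(S)$ of dimension at most $k$. The space $\ell_p(S)$ is isometric to the range of a norm-one projection in $L_p[0,1]$. Hence some matrix $\Phi$ of norm at most $K$ and rank at most $u_p(k,K)$ fixes this subspace pointwise.

Put $w'_i=\sum_{j\in S}\Phi_{ij}w_j$. These vectors span at most $u_p(k,K)$ dimensions and satisfy $YX^Tw'_i=z_i$. Embedding them in $L_p$ and applying $\Phi$ pointwise gives

$$\sum_{i\in S}N'(w'_i)^p\le K^p|S|.$$

At least half of them therefore satisfy $N'(w_i')\le2K$. Keep these and repeat on the remaining indices. After at most $4k$ rounds, the span $E$ of the kept vectors contains a preimage of every $z_j$ with norm at most $2K$.

Every linear functional attains at least half its norm on the net. So $E$ is $1/(4K)$-faithful for $N'$, and hence $1/(6K)$-faithful for $N$. ∎

### Proof of Theorem 6.2

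Apply Lemma 4.2 with $\varepsilon=1/(2K)$. Identify $\ell_p(G)$ with the range of a norm-one projection in $L_p[0,1]$, and write $e_\xi(g)=\psi(g\cdot\xi)$. Consider an operator of norm at most $K$ that fixes $e_{\xi_1},\dots,e_{\xi_s}$. Its compression $\Phi$ to $\ell_p(G)$ fixes the same functions and has no larger norm or rank.

Let $\varphi(\xi)=\mathbb E[e_\xi\,\Phi e_\xi]$. Averaging the conjugates of $\Phi$ by translations gives $M_\varphi$, so $\|\varphi\|_*\le\|M_\varphi\|_{p\to p}\le K$. Since $\varphi=1$ on the list, Eq. (6) gives

$$\operatorname{tr}\Phi=|G|\,\mathbb E\varphi\ge|G|(1-\delta K)\ge|G|/2.$$

Every eigenvalue of $\Phi$ has modulus at most $K$. Therefore

$$\operatorname{rank}\Phi\ge\frac{|G|}{2K}=\varepsilon|G|\ge\exp\bigl(L\,k^{c/L}\bigr).\qquad∎$$
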